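# Few leaders versus many in time-delayed opinion dynamics: a one-leader dichotomy and sharp approximation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the two mean-field regimes of the time-delayed leader-follower Hegselmann–Krause model of Choi, Cicolani and Pignotti. We ask how accurately $m$ leaders, with freely chosen initial histories, can reproduce for all times the effect of a continuum of leaders on the followers. The delays are positive and the data have bounded support.

Suppose first that the weights are $(1+r^2)^{-\alpha/2}$ among leaders and $(1+r^2)^{-\beta/2}$ from leaders to followers, with $\alpha\ge0$ and $\beta>0$. Then one leader can imitate every leader population with arbitrary accuracy if and only if $\alpha<1$ and $\alpha\ne\beta$. The imitating histories are large and oscillatory.

For general Lipschitz weights with fixed bounds and data in a fixed ball of $\mathbb R^d$, the worst-case error in the $p$-Wasserstein distance has exact order $m^{-1}$ for $d\le2$ and $m^{-1/2-1/d}$ for $d\ge3$. The one exception is $(d,p)=(2,\infty)$, where a factor $\sqrt{\log m}$ separates our bounds. For $d\ge2$ it follows that, in the worst case, order $N^{2/(d+2)}$ leaders are necessary and sufficient for a system with $N$ followers to reach its optimal $1$-Wasserstein accuracy.

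## 1. Introduction

The Hegselmann–Krause model [10] describes agents who move their opinions toward those of their peers. When communication is delayed, consensus was first proved for small delays and later for delays of any size (see e.g. [3, 9, 5]). Mean-field limits in which a few leaders keep their identity among infinitely many followers appear in control theory [7].

Choi, Cicolani and Pignotti [2] combined these features. In their model, $m$ leaders $y_i$ and $N$ followers $x_i$ in $\mathbb R^d$ evolve by

$$
\begin{aligned}
\dot y_i(t)&=\frac1m\sum_{j=1}^m F_\psi\big(y_i(t),y_j(t-\tau_1)\big),\\
\dot x_i(t)&=\frac1N\sum_{j=1}^N F_\phi\big(x_i(t),x_j(t-\tau_2)\big)+\frac1m\sum_{j=1}^m F_\rho\big(x_i(t),y_j(t-\tau_1)\big).
\end{aligned}\tag{1.1}
$$

Here $F_\psi(x,y):=\psi(x,y)(y-x)$, and likewise for $\phi$ and $\rho$. The influence functions $\psi,\phi,\rho$ are positive, bounded and Lipschitz. Throughout, $\tau_1,\tau_2>0$ and $\tau:=\max\{\tau_1,\tau_2\}$.

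Write $F_\psi[\lambda](x):=\int F_\psi(x,y)\,\lambda(dy)$. When both populations are infinite, the leader distribution $\mu_t$ and the follower distribution $\nu_t$ solve

$$
\partial_t\mu_t+\nabla\cdot\big(\mu_tF_\psi[\mu_{t-\tau_1}]\big)=0,\qquad
\partial_t\nu_t+\nabla\cdot\big(\nu_t\,(F_\phi[\nu_{t-\tau_2}]+F_\rho[\mu_{t-\tau_1}])\big)=0.\tag{1.2}
$$

The histories $(\mu_s,\nu_s)_{s\in[-\tau,0]}$ are weakly continuous curves of probability measures supported in some closed ball $B_R$ centered at the origin. Solutions are obtained by transport along characteristics.

System (1.2) is Case (ii) of [2]. Their Case (i) consists of the *$m$-leader solutions*, for which $\mu_t=\frac1m\sum_j\delta_{y_j(t)}$ with continuous $y_j:[-\tau,\infty)\to\mathbb R^d$ solving the first equation of (1.1) for $t>0$.

In [2, Section 4], Case (ii) is reached from Case (i) by approximating the leader history in the Wasserstein distance $d_p$ and applying a stability estimate on a finite time interval. The recent second-order extension [4] also has finite-time stability estimates. For an absolutely continuous leader distribution this route cannot give more than the quantization rate $m^{-1/d}$. In $d_\infty$ it may give nothing, since $\theta\delta_a+(1-\theta)\delta_b$ with $a\ne b$ and $\theta$ irrational is not a $d_\infty$-limit of empirical measures. The followers, however, feel the leaders only through a velocity field. We determine how much can be gained from this.

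**Definition 1.1.** For a solution $(\mu,\nu)$ of (1.2) and $p\in[1,\infty]$, set

$$E_{m,p}(\mu,\nu):=\inf\ \sup_{t\ge0}\,d_p(\nu'_t,\nu_t).$$

The infimum runs over all $m$-leader solutions $(\mu',\nu')$ with the same influence functions, delays and follower history.

No control acts for $t>0$: only the past of the leaders is chosen. Our first result shows that the error can nevertheless vanish for fixed $m$.

**Theorem 1.2.** *Let $\psi$ and $\rho$ depend only on $r=|x-y|$, and let $r\psi(r)$ and $r\rho(r)$ be Lipschitz on $[0,\infty)$. Consider the condition*

$$\sup_{r\ge0}\ r\,|\psi(r)-c\rho(r)|=\infty\qquad\text{for every }c\in\mathbb R.\tag{1.3}$$

*(i) If (1.3) holds, then $E_{m,\infty}(\mu,\nu)=0$ for every solution $(\mu,\nu)$ and every $m\ge1$.*

*(ii) Let $\rho(r)=\rho_0(1+r^2)^{-\beta/2}$ with $\beta>0$, and let $\operatorname{supp}\nu_0$ have nonempty interior. If (1.3) fails, then for every $p$*

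$$E_{m,p}(\mu,\nu)=0\iff \mu_0=\frac1m\sum_{j=1}^m\delta_{z_j}\ \text{ for some }z_1,\dots,z_m.$$

*The same equivalence holds, with or without (1.3), if the infimum is restricted to leader histories in a fixed ball containing the history of $\mu$.*

For the weights of Cucker–Smale type, (1.3) is immediate to check.

**Corollary 1.3.** *Let $\psi=\psi_0(1+r^2)^{-\alpha/2}$ and $\rho=\rho_0(1+r^2)^{-\beta/2}$, with $\alpha\ge0$ and $\beta>0$. If $\alpha<1$ and $\alpha\ne\beta$, then $E_{1,\infty}=0$ for every solution. Otherwise $E_{m,1}>0$ for all $m$, whenever $\operatorname{supp}\mu_0$ is infinite and $\operatorname{supp}\nu_0$ has nonempty interior.*

Part (i) is an effect of the delay: with $\tau_1=0$ a single leader does not move. The proof runs backward through the delay windows. Under (1.3), a small mass placed far away can steer the leader along any smooth path in the next window while barely affecting the followers. A rapidly oscillating path then replaces the resulting measure. These devices are the chattering of relaxed control theory [19] and an analogue of the concentrations of [6].

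We next consider general influence functions. Fix $d,\tau_1,\tau_2$, $0<\Lambda<K$ and $L,R>0$. Let $\mathcal C$ be the class of solutions of (1.2) with histories in $B_R$, for $L$-Lipschitz influence functions with values in $[\Lambda,K]$. Constants $c,C>0$ in statements about $\mathcal C$ depend only on these parameters. Set

$$
\omega_m:=\begin{cases}m^{-1},&d\le2,\\ m^{-\frac12-\frac1d},&d\ge3,\end{cases}
\qquad
\omega_{m,p}:=\begin{cases}\omega_m,&d\ne2,\\ \omega_m\sqrt{\min\{p,\log 2m\}},&d=2.\end{cases}
$$

**Theorem 1.4.** *(i) Every $(\mu,\nu)\in\mathcal C$ satisfies $E_{m,p}(\mu,\nu)\le C\omega_{m,p}$ for all $m\ge1$ and $p\in[1,\infty]$. Leader histories in $B_R$ suffice.*

*(ii) For every $m\ge1$ there is $(\mu,\nu)\in\mathcal C$, with $\psi$ and $\phi$ constant, such that every $m$-leader solution satisfies*

$$\sup_{t\ge0}d_1(\nu'_t,\nu_t)\ge c\,\omega_m .$$

*This holds whatever its leader and follower histories are, and however large.*

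*(iii) If $d\ge2$, there is a single $(\mu,\nu)\in\mathcal C$ for which the bound in (ii) holds for all $m$, with $c\,\omega_m(\log2m)^{-6}$ on the right.*

Thus $\sup_{\mathcal C}E_{m,p}$ has exact order $\omega_m$ unless $(d,p)=(2,\infty)$. In that case we do not know whether the factor $\sqrt{\log 2m}$ can be removed. For $d\ge2$ the rate improves on both the quantization order $m^{-1/d}$ and the Monte Carlo order $m^{-1/2}$. It also quantifies how small the group of leaders in (1.1) may be.

**Corollary 1.5.** *For $(\mu,\nu)\in\mathcal C$, let $E_{m,N}^{\rm part}$ be the infimum of $\sup_{t\ge0}d_1\big(\frac1N\sum_i\delta_{x_i(t)},\nu_t\big)$ over all solutions of (1.1). Then*

$$c\,(N^{-1/d}+\omega_m)\le\sup_{\mathcal C}E_{m,N}^{\rm part}\le C\,(N^{-1/d}+\omega_m).$$

*In particular, for $d\ge2$ the worst-case error is $O(N^{-1/d})$ if and only if $m\gtrsim N^{2/(d+2)}$.*

The exponent $\frac12+\frac1d$ is familiar from static problems. It arises in approximation from Lipschitz-parametrized dictionaries [12, 17] and in coresets for kernel density estimates [15]. Partial coloring [18, 8] was used in [13] to remove logarithms from estimates of this kind. Our quadrature lemma adapts these methods. Quasi-Monte Carlo particle methods for McKean–Vlasov equations are studied in [1, 11]. Deriving uniform-in-time stability from exponential alignment follows the idea of [20].

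The lower bound needs more than a static example. All opinions move, so a rough kernel tends to average out along trajectories. Moreover, by Theorem 1.2, large histories can defeat any lower bound for suitable weights. We therefore build a Hadamard-type kernel that is invariant under the free motion, and we show that the followers detect any useful oscillation of the leaders. To our knowledge, neither Theorem 1.2 nor the two-sided bounds of Theorem 1.4 have appeared before.

The paper is organized as follows. Section 2 collects consensus and averaging estimates. Section 3 proves Theorem 1.2. Section 4 proves the upper bounds, and Section 5 the lower bounds.

## 2. Consensus and averaging estimates

In the proofs we also use *relaxed* histories, which are only piecewise weakly continuous. In particular, $\mu_0$ and $\nu_0$ need not be the left limits at time $0$.

On each step of length $\min\{\tau_1,\tau_2\}$ the velocity fields are known, locally Lipschitz and of linear growth. Hence (1.2) is solved step by step. We denote the two flows by $Y$ and $X$, so that $\mu_t=Y(t,\cdot)\#\mu_0$ and $\nu_t=X(t,\cdot)\#\nu_0$.

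The follower equation can also be solved with a prescribed piecewise continuous *input* $\lambda_s$ in place of $\mu_s$. We write $X^\lambda$ for the resulting flow.

### 2.1. Invariance and exponential consensus

The next lemma is a version of the estimates in [2, Section 2] that covers relaxed histories.

**Lemma 2.1.** *(a) If a closed convex set contains the supports of $\mu_s$ and $\nu_s$ for $s\in[T-\tau,T]$, where $T\ge0$, then it is invariant under both flows from time $T$ on. The same holds for the leaders alone, and for followers driven by an input supported in that set for $s\ge T-\tau$.*

*(b) Let the histories lie in $B_R$, and let the influence functions be $L$-Lipschitz with values in $[\Lambda,K]$ on $B_R\times B_R$. There are a point $x_\infty$ and constants $C,\gamma>0$, depending only on $\Lambda,K,L,R,\tau$, such that*

$$|Y(t,x)-x_\infty|+|X(t,x)-x_\infty|\le Ce^{-\gamma t}\qquad(x\in B_R).$$

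*Moreover, $Y(t,\cdot)$ and $X(t,\cdot)$ are $Ce^{-\Lambda t}$-Lipschitz on $B_R$.*

*Proof.* (a) On each step, the velocity at $x$ is a nonnegative combination of vectors $y-x$ with $y$ in the set. So the distance to the set cannot increase.

(b) Let $\mathcal K_T$ be the closed convex hull of all positions during $[T-\tau,T]$, including all characteristics issued from $B_R$. By (a), these sets decrease. Let $[a,b]$ be the projection of $\mathcal K_T$ on a fixed direction, and let $\bar y(t)$ be the projected mean of $\mu_t$. For $t\ge T$, the projection $\xi$ of any characteristic satisfies

$$\dot\xi\ge-2K(\xi-a)+\Lambda(\bar y(t-\tau_1)-a),\qquad -\dot\xi\ge-2K(b-\xi)+\Lambda(b-\bar y(t-\tau_1)).$$

One of $\bar y(t-\tau_1)-a$ and $b-\bar y(t-\tau_1)$ has integral at least $(b-a)/2$ over $[T,T+1]$. Hence the projection of $\mathcal K_{T+1+\tau}$ has length at most $\big(1-\frac\Lambda2e^{-2K(1+\tau)}\big)(b-a)$. This gives the first claim.

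Next,

$$F_\psi(x,y)-F_\psi(x',y)=-\psi(x,y)(x-x')+\big(\psi(x,y)-\psi(x',y)\big)(y-x'),$$

and similarly for $\phi$ and $\rho$. So the distance $D$ between two characteristics of the same flow obeys $\dot D\le(-\Lambda+Ce^{-\gamma t})D$. ∎

By positivity and compactness, (b) applies to every solution, with constants depending on the solution.

### 2.2. Rapidly oscillating histories

We say that vector fields $b^n(t,x)$ converge to $b$ *in the mean* if:

- they are measurable in $t$, and locally Lipschitz and of linear growth in $x$, uniformly in $n$ and $t$;
- $\int_0^tb^n(s,x)\,ds\to\int_0^tb(s,x)\,ds$ for all $t$ and $x$.

We write $\lambda^n\rightharpoonup\lambda$ if all supports lie in one ball and $ds\,\lambda^n_s(dy)\to ds\,\lambda_s(dy)$ weakly on bounded time intervals. This implies convergence in the mean of the associated fields.

**Lemma 2.2.** *(a) If $b^n\to b$ in the mean, then the flows converge uniformly on bounded sets of $(t,x)$. In particular, for a fixed follower history, $X^{\lambda^n}\to X^\lambda$ in this sense whenever $F_\rho[\lambda^n_{t-\tau_1}]\to F_\rho[\lambda_{t-\tau_1}]$ in the mean.*

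*(b) Let $(\lambda_s)_{s\in[a,b]}$ be piecewise continuous and supported in a closed ball $B$, and let $z\in B$. There are continuous $y_n:[a,b]\to B$ with $y_n(b)=z$ and $\delta_{y_n}\rightharpoonup\lambda$.*

*(c) If the histories of $(\mu^n,\nu^n)$ converge to those of $(\mu,\nu)$ in the sense $\rightharpoonup$, with the same values at time $0$, then $\sup_{t\ge0}d_\infty(\nu^n_t,\nu_t)\to0$.*

*Proof.* (a) Let $Z$ be the flow of $b$. Approximating $s\mapsto Z(s,x)$ by step functions gives $\int_0^t(b^n-b)(s,Z(s,x))\,ds\to0$. By equicontinuity, this convergence is uniform on bounded sets, and Grönwall's inequality gives the first claim. The second follows step by step, since convergence of the flows up to some time gives convergence of the delayed measures on the next step.

(b) Split $[a,b]$ into $n$ equal intervals. On each one, approximate the time average of $\lambda$ within $1/n$ in $d_1$ by a finitely supported measure. Let $y_n$ visit its atoms for times proportional to their masses. Finally, interpolate linearly, also to the endpoint $z$, on a set of length at most $1/n$.

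(c) By (a) and steps, both flows converge on every $[0,T]$. Choose $T\ge\tau$ so that the supports of $\mu_s$ and $\nu_s$ lie within $\varepsilon$ of $x_\infty$ for $s\ge T-\tau$. For large $n$, those of $\mu^n_s$ and $\nu^n_s$ lie within $2\varepsilon$ of $x_\infty$ on $[T-\tau,T]$. By Lemma 2.1(a), they do so at all later times. ∎

**Remark 2.3.** Suppose that a relaxed solution has $\mu_0=\frac1m\sum_j\delta_{z_j}$. Apply (b) to the leader history once for each endpoint $z_j$, and then apply (c). The follower distribution is then a limit, in $d_\infty$ and uniformly in time, of those of $m$-leader solutions with leader histories in the same ball. If $\nu_0$ is also empirical, the same argument yields approximating solutions of (1.1).

## 3. Imitation by a single leader

Under the hypotheses of Theorem 1.2, $F_\psi$ and $F_\rho$ are globally Lipschitz.

### 3.1. Forces felt only by the leaders

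**Lemma 3.1.** *Assume (1.3). For every $S>0$ there is a finitely supported probability measure $\varkappa$ on $\mathbb R$ with*

$$\int r\rho(|r|)\,\varkappa(dr)=0,\qquad\int r\psi(|r|)\,\varkappa(dr)=S.$$

*Proof.* Otherwise $(0,S)$ lies outside the convex hull of the curve $r\mapsto(r\rho(|r|),r\psi(|r|))$. Then there is $(a,b)\ne0$ with $ar\rho(|r|)+br\psi(|r|)\le bS$ for all $r$. The left side is odd in $r$, so its modulus is at most $bS$. The case $b=0$ contradicts $\rho>0$, and the case $b\ne0$ contradicts (1.3). ∎

### 3.2. Backward induction: Proof of Theorem 1.2(i)

Identical leaders behave as one, so we may take $m=1$. Fix $\varepsilon>0$. Choose $n\ge1$ such that the supports of $\mu_s$ and $\nu_s$ lie within $\varepsilon/3$ of $x_\infty$ for $s\ge n\tau_1-\tau$. Put $T:=n\tau_1+\tau$ and $I_k:=[(k-1)\tau_1,k\tau_1]$.

For $0\le k\le n$, an *input of order $k$* has the form

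$$\lambda_s=\mu_s\quad\text{for }s<(k-1)\tau_1,\qquad\lambda_s=\delta_{y(s)}\quad\text{for }s\ge(k-1)\tau_1,$$

where $y$ is continuous and solves $\dot y(t)=F_\psi(y(t),y(t-\tau_1))$ for $t>k\tau_1$. Such an input is determined by $y|_{I_k}$, which is arbitrary. We call it *good* if

$$\max_{t\in[0,T],\ x\in\operatorname{supp}\nu_0}|X^\lambda(t,x)-X(t,x)|<\varepsilon,\qquad\max_{t\in[T-\tau,T]}|y(t)-x_\infty|<\varepsilon.\tag{3.1}$$

By Lemma 2.2(a), this is an open condition on $y|_{I_k}$ in the uniform norm.

The input of order $n$ with $y\equiv x_\infty$ is good. Indeed, $X^\lambda=X$ up to time $n\tau_1$, and afterward the followers stay within $\varepsilon/3$ of $x_\infty$ by Lemma 2.1(a).

Suppose now that $\lambda$ is a good input of order $k\ge1$. By openness, we may assume $y|_{I_k}\in C^1$. We construct a good input of order $k-1$.

**Step 1. Steering by a small distant mass.** For $\delta\in(0,1)$ and $t\in I_k$, let

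$$\xi(t):=\delta^{-1}\Big(\dot y(t)-(1-\delta)F_\psi[\mu_{t-\tau_1}](y(t))\Big).$$

Take $S>\max|\xi|$ and $\varkappa$ from Lemma 3.1. Define

$$\pi_t:=\frac{|\xi(t)|}S\Big(r\mapsto y(t)+r\frac{\xi(t)}{|\xi(t)|}\Big)\#\varkappa+\Big(1-\frac{|\xi(t)|}S\Big)\delta_{y(t)},$$

where the first term is omitted if $\xi(t)=0$. These probability measures are weakly continuous in $t$ and supported in one ball, which depends on $\delta$. They satisfy

$$F_\psi[\pi_t](y(t))=\xi(t),\qquad F_\rho[\pi_t](y(t))=0.$$

Let $\lambda^\delta$ agree with $\lambda$ except on $I_{k-1}$, where we set $\lambda^\delta_{t-\tau_1}:=(1-\delta)\mu_{t-\tau_1}+\delta\pi_t$ for $t\in I_k$. Then

$$\dot y(t)=F_\psi[\lambda^\delta_{t-\tau_1}](y(t))\qquad\text{on }I_k.\tag{3.2}$$

Since $F_\rho$ is globally Lipschitz, $|F_\rho[\pi_t](x)|\le C|x-y(t)|$ with $C$ independent of $\delta$. Thus $|F_\rho[\lambda^\delta_s-\lambda_s](x)|\le C\delta(1+|x|)$. By Lemma 2.2(a), we can fix $\delta$ so small that the first inequality in (3.1) holds for $\lambda^\delta$.

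**Step 2. Replacing the measure by a path.** By Lemma 2.2(b), there are uniformly bounded continuous paths $y_i$ on $I_{k-1}$ that end at $y((k-1)\tau_1)$ and satisfy $\delta_{y_i}\rightharpoonup\lambda^\delta$ there. They define inputs $\lambda^i$ of order $k-1$.

By (3.2) and Lemma 2.2(a), $y_i\to y$ uniformly on $I_k$. By steps, the convergence is uniform on $[(k-1)\tau_1,T]$. Hence $\lambda^i\rightharpoonup\lambda^\delta$, and $\lambda^i$ is good for large $i$.

**Step 3. Conclusion.** By induction there is a good input of order $0$. This is a one-leader solution, and its error on $[0,T]$ is less than $\varepsilon$. During $[T-\tau,T]$ all its opinions lie within $4\varepsilon/3$ of $x_\infty$. By Lemma 2.1(a) they remain there, so $\sup_td_\infty(\nu'_t,\nu_t)\le2\varepsilon$. ∎

### 3.3. Rigidity: Proof of Theorem 1.2(ii)

If $\mu_0=\frac1m\sum_j\delta_{z_j}$, then $E_{m,\infty}=0$ by Remark 2.3. Conversely, let $(\mu^n,\nu^n)$ be $m$-leader solutions with $\sup_td_1(\nu^n_t,\nu_t)\to0$. Denote the follower velocity fields by $v^n_t$ and $v_t$, and the follower means by $\bar x^n$ and $\bar x$. Put $T:=\tau_1+1$.

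**Step 1. Compactness.** The first moments of $\nu^n_t$ are bounded and $F_\rho$ is globally Lipschitz. Hence, uniformly in $n$,

$$v^n_t(x)=F_\rho[\mu^n_{t-\tau_1}](0)+O(1+|x|),\qquad \dot{\bar x}^n(t)=F_\rho[\mu^n_{t-\tau_1}](0)+O(1).$$

Also $\bar x^n\to\bar x$ uniformly. Grönwall's inequality, applied to $X^n-\bar x^n$, bounds the supports of $\nu^n_t$ uniformly on $[0,T]$.

If (1.3) fails, then $F_\psi-cF_\rho$ is bounded for some $c$. Thus $q:=y^n_j-c\bar x^n$ satisfies $|\dot q|\le C(1+|q|)$. Along a subsequence, each $y^n_j$ therefore either converges uniformly on $[0,1]$ to a continuous $y_j$, or tends to infinity uniformly on $[0,1]$. If instead the leader histories lie in a fixed ball, the first alternative holds by Lemma 2.1(a) and Arzelà–Ascoli.

Let $J$ be the set of indices with a finite limit. For $s\in[0,1]$, set

$$\lambda_s:=\frac1m\sum_{j\in J}\delta_{y_j(s)}-\mu_s,\qquad w_s:=F_\rho[\lambda_s].$$

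**Step 2. The field $w_0$ is constant.** Since $\beta>0$, we have $D_xF_\rho(x,y)\to0$ as $|x-y|\to\infty$. So, uniformly for $t\in[\tau_1,T]$ and bounded $x$,

$$v^n_t(x)=v_t(x)+w_{t-\tau_1}(x)+c^n(t)+o(1),$$

where $c^n(t)$ does not depend on $x$. This term cancels in the identity

$$\frac d{dt}\int\varphi(x-\bar x^n)\,d\nu^n_t=\int\nabla\varphi(x-\bar x^n)\cdot\Big(v^n_t-\int v^n_t\,d\nu^n_t\Big)\,d\nu^n_t,\qquad\varphi\in C^\infty(\mathbb R^d).$$

Integrate in time, let $n\to\infty$, and subtract the same identity for $\nu$. By continuity in $t$, we obtain at $t=\tau_1$

$$\int\nabla\varphi\cdot\Big(w_0-\int w_0\,d\nu_{\tau_1}\Big)\,d\nu_{\tau_1}=0\qquad\text{for all smooth }\varphi.$$

Since $\rho$ is radial, the bracket is itself a smooth gradient. It therefore vanishes on $\operatorname{supp}\nu_{\tau_1}$. This set is a homeomorphic image of $\operatorname{supp}\nu_0$, so it has nonempty interior. As $w_0$ is real analytic, it is constant on $\mathbb R^d$.

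**Step 3. Identification of $\mu_0$.** Let $G(z):=\operatorname{div}(\rho(|z|)z)$. From $\operatorname{div}w_0=0$ we get $\iint G(y-x)\,\lambda_0(dx)\lambda_0(dy)=0$. On the other hand,

$$G=\frac{\rho_0}{\Gamma(\beta/2)}\int_0^\infty s^{\beta/2-1}e^{-s}G_s\,ds,\qquad G_s(z):=-\frac1{2s}\Delta e^{-s|z|^2}.$$

The functions $G_s$ are uniformly bounded, and their Fourier transforms are positive away from the origin. Hence $\widehat{\lambda_0}=0$, that is, $\mu_0=\frac1m\sum_{j\in J}\delta_{y_j(0)}$. Comparing masses gives $|J|=m$. ∎

## 4. Uniform-in-time upper bounds

### 4.1. Choice of the leaders

Let $g:[0,\infty)\times B_R\times B_R\to\mathbb R^{2d}$ be continuous, with $g(s,x,z)$ being $Ce^{-\Lambda s}$-Lipschitz in $x$ and in $z$. For probability measures $\mu_0,\mu_0'$ on $B_R$, define

$$\mathcal E(x):=\int_0^\infty\Big|\int g(s,x,z)\,(\mu_0'-\mu_0)(dz)\Big|\,ds.\tag{4.1}$$

We use the Gaussian correlation inequality [16]: the standard Gaussian measure $\mathsf g$ satisfies $\mathsf g(A\cap B)\ge\mathsf g(A)\mathsf g(B)$ for closed convex sets $A,B$ symmetric about the origin.

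**Lemma 4.1.** *Let $\mu_0,\nu_0$ be probability measures on $B_R$, and let $m\ge1$ and $p\in[1,\infty]$. There is $\mu_0'=\frac1m\sum_j\delta_{z_j}$, with $z_j\in B_R$, such that*

$$\|\mathcal E\|_{L^1(\mu_0')}+\|\mathcal E\|_{L^p(\nu_0)}\le C\omega_{m,p}.$$

*Proof.* Since $\mathcal E\le Cd_1(\mu_0',\mu_0)$, we may assume that $\mu_0$ is the empirical measure of $2^\ell m$ points, for some large $\ell$.

The Hilbert curve is a $1/d$-Hölder map from $[0,1]$ onto $[-R,R]^d$. Order any finite list of points along it. Then, for every splitting of the list into consecutive blocks, the diameters $h_j$ of the blocks satisfy

$$\sum_jh_j^d\le C.\tag{4.2}$$

**Case 1: $d\le2$.** Split the points into $m$ equal blocks, and choose $z_j$ uniformly from block $j$, independently. If $d=1$, then $d_1(\mu_0',\mu_0)\le\frac1m\sum_jh_j\le C/m$, and we are done.

If $d=2$, the inner integral in (4.1) is a sum of independent centered vectors bounded by $Ce^{-\Lambda s}h_j/m$. The inequalities of Hoeffding and Minkowski, with (4.2), give

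$$(\mathbb E\,\mathcal E(x)^q)^{1/q}\le C\sqrt q/m\qquad(1\le q<\infty).$$

Replacing one $z_j$ in $\mu_0'$ by an independent copy changes $\mathcal E$ by at most $C/m$. Hence also $\mathbb E\,\mathcal E(z_j)\le C/m$. By Fubini's theorem, the quantity to be estimated has expectation at most $C\sqrt p/m$.

Moreover, $\mathcal E$ is $C$-Lipschitz. Taking a $1/m$-net of $Cm^2$ points and $q=1+\log m$, we find $\mathbb E\sup\mathcal E\le C\sqrt{\log2m}/m$.

**Case 2: $d\ge3$.** It suffices to select $n$ out of any $2n$ points so that the error (4.1) between the two empirical measures is at most $Cn^{-1/2-1/d}$ on $B_R$. The errors of successive halvings then form a geometric series.

Group consecutive points into pairs $z_i,z_i'$, with $h_i=|z_i-z_i'|$. Set $\Delta_i(s,x):=g(s,x,z_i)-g(s,x,z_i')$. Let $S\subset\{1,\dots,n\}$ have $k\ge1$ elements. Cover $B_R$ by at most $k$ subsets $Q$ of diameter at most $Ck^{-1/d}$, and define seminorms on $\mathbb R^S$ by

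$$\|\theta\|_Q:=\sup_{x\in Q}\int_0^\infty\Big|\sum_{i\in S}\theta_i\Delta_i(s,x)\Big|\,ds.$$

Let $\theta$ be standard Gaussian, and fix $s$. At one point of $Q$, the sum has expected modulus at most

$$Ce^{-\Lambda s}\Big(\sum_{i\in S}h_i^2\Big)^{1/2}\le Ce^{-\Lambda s}k^{1/2-1/d},$$

by Hölder's inequality and (4.2). Its increments in $x$ have standard deviation at most $Ce^{-\Lambda s}\sqrt k\,|x-x'|$. The Sudakov–Fernique comparison with a linear Gaussian process bounds its expected oscillation on $Q$ by $Ce^{-\Lambda s}\sqrt k\,k^{-1/d}$. Thus $\mathbb E\|\theta\|_Q\le C_1k^{1/2-1/d}$.

By Markov's inequality and the correlation inequality, the set

$$\mathcal B:=\Big\{\theta:\ \max_Q\|\theta\|_Q\le10C_1k^{1/2-1/d}\Big\}$$

has $\mathsf g(\mathcal B)\ge0.9^k\ge e^{-k/8}$.

We now apply the partial coloring argument of [8]. For $\sigma\in\{\pm\frac12\}^S$, symmetry gives $\mathsf g(\mathcal B+\sigma)\ge e^{-|\sigma|^2/2}\mathsf g(\mathcal B)\ge e^{-k/4}$. So some point belongs to at least $2^ke^{-k/4}$ of these translates. A Hamming ball of radius $k/10$ has at most $2^ke^{-0.32k}$ elements. Hence two of the corresponding $\sigma$ differ in more than $k/10$ coordinates. Their difference lies in $2\mathcal B\cap\{0,\pm1\}^S$.

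Start with $S=\{1,\dots,n\}$, keep the nonzero signs, and repeat on the remaining indices. Since $\frac12-\frac1d>0$, the errors sum geometrically. We obtain $\theta\in\{\pm1\}^n$ with

$$\sup_x\int_0^\infty\Big|\sum_i\theta_i\Delta_i(s,x)\Big|\,ds\le Cn^{1/2-1/d}.$$

Select $z_i$ if $\theta_i=1$, and $z_i'$ otherwise. The empirical measure changes by $\frac1{2n}\sum_i\theta_i(\delta_{z_i}-\delta_{z_i'})$, which proves the claim. ∎

### 4.2. Stability estimate

For $(\mu,\nu)\in\mathcal C$ with flows $Y,X$, we take in (4.1)

$$g(s,x,z):=\Big(F_\psi\big(Y(s+\tau_1,x),Y(s,z)\big),\ F_\rho\big(X(s+\tau_1,x),Y(s,z)\big)\Big).$$

This function has the required Lipschitz bounds by Lemma 2.1(b).

**Lemma 4.2.** *Let $(\mu',\nu')$ be the relaxed solution that has the same histories as $(\mu,\nu)$ for $s<0$, and values $\mu_0',\nu_0'$ supported in $B_R$ at $s=0$. Let $Y',X'$ be its flows. Then, for $x\in B_R$,*

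$$\sup_{t\ge0}|X'(t,x)-X(t,x)|\le C\Big(\mathcal E(x)+\|\mathcal E\|_{L^1(\mu_0')}+\|\mathcal E\|_{L^1(\nu_0')}+d_1(\nu_0',\nu_0)\Big).$$

*Proof.* Put $\xi:=Y'-Y$ and $\zeta:=X'-X$, extended by zero to $t<0$. Let

$$P(t):=\int|\xi(t,\cdot)|\,d\mu_0',\qquad Q(t):=\int|\zeta(t,\cdot)|\,d\nu_0',\qquad\mathcal M(t):=\max_{s\le t}\max\{P(s),Q(s)\}.$$

Let $\psi_\infty,\phi_\infty,\rho_\infty$ be the values of the influence functions at $(x_\infty,x_\infty)$. We have

$$F_\psi(a',b')-F_\psi(a,b)=\psi(a,b)\big((b'-b)-(a'-a)\big)+\big(\psi(a',b')-\psi(a,b)\big)(b'-a').$$

Along the characteristics, Lemma 2.1(b) for both solutions gives $|\psi(a,b)-\psi_\infty|+|b'-a'|\le Ce^{-\gamma t}$. The same holds for $\phi$ and $\rho$.

In each velocity difference, first change the flows while integrating against $\mu_0'$ or $\nu_0'$, and then change these measures to $\mu_0$ or $\nu_0$. This yields

$$
\begin{aligned}
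\partial_t|\xi|&\le\psi_\infty(\mathcal M-|\xi|)+Ce^{-\gamma t}(|\xi|+\mathcal M)+r(t,x),\\
\partial_t|\zeta|&\le(\phi_\infty+\rho_\infty)(\mathcal M-|\zeta|)+Ce^{-\gamma t}(|\zeta|+\mathcal M)+r(t,x).
\end{aligned}\tag{4.3}
$$

Here $r\ge0$ collects the errors due to the change of measures. By (4.1) and the Lipschitz bound on $X(t,\cdot)$,

$$\int_0^\infty r(t,x)\,dt\le C\big(\mathcal E(x)+d_1(\nu_0',\nu_0)\big).$$

At times when a delayed measure still belongs to the common history, its contribution is $O(|\xi|)$ or $O(|\zeta|)$, so (4.3) holds there too.

Integrate (4.3) against $\mu_0'$ and $\nu_0'$, respectively. At almost every time when $\dot{\mathcal M}>0$, the function $\mathcal M$ and its derivative agree with those of $P$ or of $Q$. Therefore

$$\dot{\mathcal M}\le Ce^{-\gamma t}\mathcal M+\int r\,d(\mu_0'+\nu_0').$$

Grönwall's inequality bounds $\mathcal M(\infty)$ by the last three terms in the statement. A second application, to $(|\zeta|-\mathcal M(\infty))_+$ in (4.3), completes the proof. ∎

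### 4.3. Proof of Theorem 1.4(i) and of the upper bound in Corollary 1.5

Take $\nu_0'=\nu_0$, and take $\mu_0'$ from Lemma 4.1. By Lemma 4.2,

$$d_p(\nu_t',\nu_t)\le\|X'(t,\cdot)-X(t,\cdot)\|_{L^p(\nu_0)}\le C\omega_{m,p}\qquad(t\ge0).$$

Remark 2.3 replaces this relaxed solution by $m$-leader solutions, at an arbitrarily small cost.

For the corollary, (4.2) and Hölder's inequality give an $N$-point empirical measure $\nu_0'$ with $d_1(\nu_0',\nu_0)\le CN^{-1/d}$. Apply Lemma 4.1 with $\nu_0'$ and $p=1$. By Lemmas 4.2 and 2.1(b),

$$d_1(\nu_t',\nu_t)\le\|X'(t,\cdot)-X(t,\cdot)\|_{L^1(\nu_0')}+Cd_1(\nu_0',\nu_0)\le C(\omega_m+N^{-1/d}).$$

We conclude again by Remark 2.3. ∎

## 5. Lower bounds against arbitrary histories

### 5.1. An influence function invariant under the free motion

Let $\kappa:=(\Lambda+K)/2$, and take $\psi\equiv\phi\equiv\kappa$ and $\rho=\kappa+\sigma$. We construct $\sigma$ with sup norm and Lipschitz constant at most $C\eta$, and data in a ball $B_{R_0}$, where $C$ and $R_0$ are independent of $m$ and of the small parameter $\eta$. Dilating all opinions by $R/R_0$ and fixing $\eta$ small then gives an element of $\mathcal C$.

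When $\sigma=0$ and the means vanish, followers contract at rate $2\kappa$ and leaders at rate $\kappa$. On $\{x_1>0\}$ and $\{y_1<0\}$, respectively, introduce the coordinates

$$u(x):=\Big(\tfrac12\log x_1,\frac{x_2}{x_1},\dots,\frac{x_d}{x_1}\Big),\qquad v(y):=\Big(\log|y_1|,\frac{y_2}{y_1},\dots,\frac{y_d}{y_1}\Big).$$

In these coordinates, both contractions become the translation by $-\kappa s\mathbf e_1$ in time $s$.

Let $n\ge3$, $h:=1/n$, $I:=\{0,\dots,n-1\}^d$ and $M:=n^d$. Take a sequence $(a_k)_{k\in\mathbb Z}$ with $|a_k|\le2$, and let $a(\cdot)$ be its piecewise linear interpolation. Let $\Pi:\mathbb R\to\mathbb R$ be $2$-Lipschitz and equal to $k$ on $[k-\frac14,k+\frac14]$ for each $k\in\mathbb Z$. Define

$$H(u,v):=h\,a\Big(\frac{u_1-v_1}h\Big)\prod_{i=2}^da\Big(\Pi\Big(\frac{u_i}h\Big)-\frac{v_i}h\Big).$$

Then $|H|\le Ch$, $H$ is $C$-Lipschitz, and $H(u-s\mathbf e_1,v-s\mathbf e_1)=H(u,v)$. For $k\in I$,

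$$H(hk,v)=h\sum_{l\in\mathbb Z^d}A_{kl}\,\chi_l(v),\qquad A_{kl}:=\prod_ia_{k_i-l_i},\qquad\chi_l(v):=\prod_i\Big(1-\Big|\frac{v_i}h-l_i\Big|\Big)_+.\tag{5.1}$$

At most $2^d$ of the $\chi_l$ are nonzero at any point.

Fix $\zeta\in C_c^\infty((-2,2)^d;[0,1])$ equal to $1$ on $[-\frac32,\frac32]^d$. For $x_1>0>y_1$, set

$$\sigma(x,y)=\sigma(-x,-y):=\eta\,\zeta(u(x))\,\zeta(v(y))\,\frac{2x_1}{y_1-x_1}\,H(u(x),v(y)),$$

and set $\sigma=0$ elsewhere. The function $\sigma(x,y)(y-x)$ is $C\eta$-Lipschitz and bounded by $C\eta h$ on all of $\mathbb R^{2d}$.

We now define the solution to be approximated. Let $b_l\ge0$, $l\in I$, satisfy $\sum_lb_l\le\frac12$, and put $b_l=0$ for $l\notin I$. Let $z_l:=v^{-1}(hl)$, $x_k:=u^{-1}(hk)$ and $t_0:=3\tau+5/\kappa$. For $t\ge0$, let $\mu_t$ be the dilation by $e^{-\kappa(t-t_0+\tau_1)}$ of

$$\hat\mu:=\sum_lb_l(\delta_{z_l}+\delta_{-z_l})+\Big(1-2\sum_lb_l\Big)\delta_0,$$

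and let $\mu_s:=\mu_0$ for $s<0$. Put $w_t(x):=\int\sigma(x,y)(y-x)\,\mu_{t-\tau_1}(dy)$.

Obtain $\nu_t$, $t\ge0$, by transporting

$$\nu_{t_0}:=\frac1{2M}\sum_{k\in I}(\delta_{x_k}+\delta_{-x_k})$$

forward and backward along the odd field $-2\kappa x+w_t(x)$. Let $\nu_s:=\nu_0$ for $s<0$. All these measures are symmetric, so their means vanish and $(\mu,\nu)$ solves (1.2).

For small $\eta$ we have $|w_t|\le\kappa$. Then the first coordinates of the followers grow backward from time $t_0$ at rate at least $\kappa$. They have modulus at least $e^5$ for $t\le3\tau$, and so

$$\sigma(x,\cdot)=0\qquad\text{for }x\in\operatorname{supp}\nu_t,\ \ 0\le t\le3\tau.\tag{5.2}$$

### 5.2. Reduction to a finite-dimensional inequality

From now on $\eta$ is fixed, and $|\cdot|_1$ denotes the $\ell^1$ norm on $\mathbb R^I$.

**Lemma 5.1.** *There are $\ell_0,C>0$, independent of $m,n,a,b$, with the following property. Let $(\mu',\nu')$ be any $m$-leader solution, let $\varepsilon:=\sup_{t\ge0}d_1(\nu_t',\nu_t)$, and let $0<\ell\le\ell_0$. Then there are points $v_j\in\mathbb R^d$ and weights $q_j\in[0,1]$, with $q_j=1$ whenever $v_j\in[0,1]^d$, such that $b_l':=\frac1m\sum_{j=1}^mq_j\chi_l(v_j)$ satisfies*

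$$\frac hM\Big(|A(b'-b)|_1-C\ell\,|Ab|_1\Big)\le\frac{C\varepsilon}\ell.\tag{5.3}$$

*Proof.* Let $\bar x,\bar y$ be the means of $\nu',\mu'$, and define $w_t'$ like $w_t$ with $\mu'$ in place of $\mu$. The follower velocity of the competing solution is

$$-2\kappa x+\kappa\bar x(t-\tau_2)+\kappa\bar y(t-\tau_1)+w_t'(x),\tag{5.4}$$

and $|\bar x(t)|\le\varepsilon$ for $t\ge0$.

**Step 1. The mean of the leaders is small.** Let $t\in[\tau,3\tau]$. By (5.2), the $C$-Lipschitz field $w_t'$ vanishes on $\operatorname{supp}\nu_t$. Hence $\int w_t'\,d\nu_t'=O(\varepsilon)$. Integrating (5.4) against $\nu_t'$ and in time gives

$$\Theta(t):=\int_\tau^t\bar y(s-\tau_1)\,ds=O(\varepsilon).$$

Since $\dot{\bar y}=\kappa(\bar y(t-\tau_1)-\bar y)$, the function $\bar y-\kappa\Theta$ has derivative $-\kappa(\bar y-\kappa\Theta)+O(\varepsilon)$. Thus

$$\bar y(t)=e^{-\kappa(t-\tau)}\bar y(\tau)+O(\varepsilon)\qquad\text{on }[\tau,3\tau].$$

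But $\int_\tau^{2\tau}\bar y\,dt=\Theta(2\tau+\tau_1)-\Theta(\tau+\tau_1)=O(\varepsilon)$, so $\bar y(\tau)=O(\varepsilon)$. Therefore $\bar y=O(\varepsilon)$ on $[\tau,3\tau]$. As $\bar y$ solves the one-leader equation, Lemma 2.1(a) extends this bound to all $t\ge\tau$.

Each $y_j-\bar y$ decays exactly like $e^{-\kappa t}$. So there are points $z_j'$ such that

$$y_j(t_0-\tau_1+s)=e^{-\kappa s}z_j'+O(\varepsilon)\qquad(s\ge0).\tag{5.5}$$

If $z_j'$ has negative first coordinate, put $v_j:=v(z_j')$ and $q_j:=\frac1\ell\int_0^\ell\zeta(v_j-\kappa s\mathbf e_1)\,ds$. Otherwise put $q_j:=0$ and take $v_j\notin[0,1]^d$. The weights have the stated property if $\kappa\ell_0\le1$.

**Step 2. A moving test function.** Fix $\Phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\Phi(u)=u_1$ on $[-\frac14,\frac14]^d$. Let $\theta_k$ be the sign of $(A(b'-b))_k$. For $s\in[0,\ell]$, define

$$\varphi_s(x):=h\sum_{k\in I}\theta_k\,\Phi\Big(\frac{u(x)+\kappa s\mathbf e_1}h-k\Big)\quad(x_1>0),\qquad\varphi_s(x):=0\quad(x_1\le0).$$

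Then $|\nabla\varphi_s|\le C$, $|\nabla^2\varphi_s|\le C/h$ and $\partial_s\varphi_s=2\kappa x\cdot\nabla\varphi_s$.

Write $t=t_0+s$. Since $|w_t'|\le Ch$, the product $\nabla\varphi_s\cdot w_t'$ is $C$-Lipschitz. By (5.4) and Step 1,

$$\frac d{ds}\int\varphi_s\,d\nu_t'=\int\nabla\varphi_s\cdot w_t'\,d\nu_t'+O(\varepsilon)=\int\nabla\varphi_s\cdot w_t'\,d\nu_t+O(\varepsilon).$$

Also $\frac d{ds}\int\varphi_s\,d\nu_t=\int\nabla\varphi_s\cdot w_t\,d\nu_t$ and $\int\varphi_s\,d(\nu_t'-\nu_t)=O(\varepsilon)$. Hence

$$\Big|\int_0^\ell\!\!\int\nabla\varphi_s\cdot(w_t'-w_t)\,d\nu_t\,ds\Big|\le C\varepsilon.\tag{5.6}$$

**Step 3. Evaluation on the grid.** Let $x_k(s)$ be the atom of $\nu_{t_0+s}$ issued from $x_k$, and put

$$U_k(s):=u(x_k(s))+\kappa s\mathbf e_1-hk.$$

Then $U_k(0)=0$ and $|\dot U_k|\le Ch$. For small $\ell_0$ we thus have $|U_k(s)|\le h/4$. At $x=x_k(s)$, it follows that $\zeta(u(x))=1$ and $\nabla\varphi_s=\theta_k\nabla u_1=\theta_k\mathbf e_1/(2x_1)$.

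Let $y=e^{-\kappa s}z$ with $z_1<0$. The invariance of $H$ and the plateaus of $\Pi$ give, at $x=x_k(s)$,

$$\nabla u_1\cdot\sigma(x,y)(y-x)=\eta\,\zeta\big(v(z)-\kappa s\mathbf e_1\big)\,H\big(hk,v(z)\big)+O(|U_{k,1}(s)|).\tag{5.7}$$

For $z_1\ge0$ the left side vanishes.

Integrating (5.7) against $\hat\mu$ and using (5.1), we find

$$\dot U_{k,1}=(\nabla u_1\cdot w_t)(x_k(s))=\eta h(Ab)_k+O(|U_{k,1}|).$$

Therefore $|U_{k,1}(s)|\le Csh|(Ab)_k|$. Now average (5.7) over the points $z_j'$, use (5.5), and integrate in $s$. We obtain

$$\int_0^\ell\big(\nabla u_1\cdot(w_t'-w_t)\big)(x_k(s))\,ds=\ell\eta h\,(A(b'-b))_k+O\big(\ell^2h|(Ab)_k|+\varepsilon\big).$$

Multiply by $\theta_k/(2M)$ and sum over $k$. Together with (5.6), this gives (5.3). ∎

### 5.3. A leader distribution far from all sparse ones

The following is a standard type of volume argument.

**Lemma 5.2.** *Let $A$ be an $M\times M$ matrix with $A^{\mathsf T}A=M\,\mathrm{Id}$, and set $\|b\|:=M^{-3/2}|Ab|_1$. Then $\|b\|\le1$ on $[0,1]^M$. Moreover, there is $b^*\in[0,1]^M$ such that $\|b^*-b'\|\ge\delta:=10^{-4}$ for every $b'$ with at most $M/2$ nonzero entries.*

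*Proof.* The first claim follows from the Cauchy–Schwarz inequality. Since $|\det A|=M^{M/2}$, the unit ball of $\|\cdot\|$ has volume $(2M)^M/M!\le(2e)^M$.

Suppose the second claim fails. Then every point of the cube is within $\delta$ of a vector of norm at most $2$ in one of at most $2^M$ coordinate subspaces of dimension at most $M/2$. In each subspace, the ball of radius $2$ has a $\delta$-net with at most $(5/\delta)^{M/2}$ points. Comparing volumes,

$$1\le2^M(5/\delta)^{M/2}(2\delta)^M(2e)^M=\big(8e\sqrt{5\delta}\big)^M<1,$$

a contradiction. ∎

### 5.4. Proof of Theorem 1.4(ii)–(iii) and of the lower bound in Corollary 1.5

**Case 1: part (ii) for $d\ge2$.** By Bertrand's postulate, there is an odd prime $n$ with $2^{d+1}m\le M\le Cm$. Following Paley's construction [14], let

$$a_k:=\Big(\frac kn\Big)+n^{-1/2},$$

where $\big(\frac kn\big)$ is the Legendre symbol. The circulant matrix $(a_{k-l})_{0\le k,l<n}$ has eigenvalue $\sqrt n$ on constants. Its other eigenvalues are Gauss sums of modulus $\sqrt n$. Hence its tensor power $(A_{kl})_{k,l\in I}$ satisfies the hypothesis of Lemma 5.2.

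Take $b:=b^*/(2M)$. The columns of $A$ are periodic in $l$, so $Ab'$ is a combination of at most $2^dm\le M/2$ columns indexed by $I$. Lemma 5.2 gives

$$|A(b'-b)|_1\ge\tfrac\delta2\sqrt M,\qquad|Ab|_1\le\tfrac12\sqrt M.$$

Choosing $\ell$ to be a small constant in (5.3), we conclude that $\varepsilon\ge chM^{-1/2}\ge cm^{-1/2-1/d}$.

**Case 2: part (ii) for $d=1$.** Take $n=3$, $a_0=1$, $a_k=0$ for $k\ne0$, and $b=(0,\frac1{2m},0)$. Then $(Ab')_k=b_k'$ for $k=0,1,2$.

If some $v_j$ lies in $(0,2h)$, then $q_j=1$, and so $b_0'+b_1'+b_2'\ge1/m$. Otherwise $b_1'=0$. In both cases $|A(b'-b)|_1\ge\frac1{2m}=|Ab|_1$. Hence (5.3) gives $\varepsilon\ge c/m$.

**Case 3: part (iii).** We place the examples of Case 1 side by side in the second coordinate. For $i\ge1$, let $n_i,M_i,A^i,b^i$ be the objects of Case 1 for $m=2^i$. Choose disjoint open intervals $J_i\subset(0,1)$ of lengths $r_i:=1/(2i^2)$. Let $\vartheta_i$ be a $5/r_i$-Lipschitz cutoff that vanishes outside $J_i$ and equals $1$ on its middle three fifths.

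Build $H_i$ as before, with mesh $h_i:=r_i/(5n_i)$. Translate the second coordinates of $u$ and $v$ so that the $i$-th grid lies over the middle fifth of $J_i$. Set

$$H(u,v):=\sum_i\vartheta_i(u_2)\,\vartheta_i(v_2)\,H_i(u,v).$$

This function is $C$-Lipschitz, has the same invariance as before, and satisfies $|H|\le Ch_i$ for $u_2\in J_i$. Give the leaders and followers of the $i$-th grid $r_i$ times their former masses, and place the remaining mass at the origin. Since $\sigma(0,\cdot)=0$, property (5.2) still holds. So Step 1 of Lemma 5.1 is unchanged.

In Steps 2 and 3, use the test function of the $i$-th grid. It is supported where $u_2\in J_i$, and there $|w_t|+|w_t'|\le Ch_i$. For $s\le\ell_0$, the followers of each grid stay within a quarter of its mesh of their grid points in the moving coordinates, so only the $i$-th grid contributes. The leaders of the other grids are removed by $\vartheta_i(v_2)$, which also becomes a factor in the weights $q_j$. Therefore

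$$\frac{r_ih_i}{M_i}\Big(|A^i(b'-r_ib^i)|_1-C\ell\,r_i|A^ib^i|_1\Big)\le\frac{C\varepsilon}\ell,$$

where $b'$ has at most $2^dm$ nonzero entries. For the least $i\ge1$ with $m\le2^i$, Lemma 5.2 yields

$$\varepsilon\ge c\,r_i^2h_iM_i^{-1/2}\ge c\,\omega_m(\log2m)^{-6}.$$

This completes the proof of Theorem 1.4.

Finally, every solution of (1.1) is an $m$-leader solution, so part (ii) gives $\sup_{\mathcal C}E^{\rm part}_{m,N}\ge c\,\omega_m$. If $\nu_0$ is uniform on $B_R$, then $N$ balls of radius $cN^{-1/d}$ cover at most half of its mass. Hence also $\sup_{\mathcal C}E^{\rm part}_{m,N}\ge cN^{-1/d}$, and Corollary 1.5 follows. ∎
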